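\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}\par\smallskip}

\begin{document}

\title{\bf With enough inputs, controls imposed in a proper subset can be faster for every initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare control regions by the time needed to steer the first $m$ Fourier modes of the Dirichlet heat equation on $\Omega$ to zero. The controls are combinations of the first $k\ge m$ eigenfunctions, with coefficients in $[-1,1]$, cut off to a subset of $\Omega$. In every bounded domain, if $k\ge Cm^2$, some proper subset is strictly faster than $\Omega$ for every initial state outside the target. In a box, with its basis of products of sines, $k\ge Cm$ suffices, and the best gain in amplitude has order $\sqrt{k/m}$. In such a box, if $k\ge Cm\log m$, a single subset is as fast as every other subset for all initial states, up to a constant factor in amplitude. No subset has this property when $k=o(m\log m)$.
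\end{abstract}

\section{Introduction.}

Throughout, $\Omega\subset\R^n$ is a bounded domain. A {\it region} is a nonempty open set $\omega\subset\Omega$, and $\chi_\omega$ is its characteristic function. The state equation is
\begin{equation}\label{state}
\left\{\begin{array}{lll}
\partial_ty-\Delta y=\chi_\omega u&\mbox{in}&\Omega\times\R^+,\\
y=0&\mbox{on}&\partial\Omega\times\R^+,\\
y(0)=y_0\in L^2(\Omega).
\end{array}\right.
\end{equation}
Fix a real orthonormal basis $\{\xi_j\}$ of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Put $E_j={\rm span}\{\xi_1,\dots,\xi_j\}$, and let $P_j$ be the orthogonal projection onto $E_j$. For integers $2\le m\le k$, the target is $\mathcal S_m=E_m^\perp$ and the problem is
$$
(\mathcal P)\qquad T_\omega(y_0)=\inf\Big\{t\ge0\ \Big|\ y(t)\in\mathcal S_m\ \mbox{for some}\ u=\sum_{j=1}^k\alpha_j(\cdot)\xi_j,\ |\alpha_j|\le1\Big\},
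$$
where the inputs $\alpha_j$ are measurable. This is the problem of Wang and Xu \cite{WX}, with equal bounds on the inputs. They proved that existence and the bang-bang property of optimal controls can hold for a proper subset while failing for $\Omega$. They also computed
\begin{equation}\label{global}
T_\Omega(y_0)=\max_{i\le m}\frac1{\lambda_i}\log\big(1+\lambda_i|\langle y_0,\xi_i\rangle|\big).
\end{equation}

Our question concerns the optimal time itself: {\it Can a proper subset be faster than $\Omega$ for every initial state? Can one region even be nearly the fastest for all initial states at once?}

To measure the advantage of a region $\omega$ over a region $\omega'$, define the {\it gain}
$$
\gamma(\omega,\omega')=\max\big\{\theta\ge0\ \big|\ T_\omega(\theta y_0)\le T_{\omega'}(y_0)\ \mbox{for all}\ y_0\in L^2(\Omega)\big\}.
$$
The maximum exists by Lemma~\ref{compare}. If $\gamma=\gamma(\omega,\Omega)>1$, then (\ref{global}) gives
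$$
T_\omega(y_0)\le T_\Omega(y_0/\gamma)<T_\Omega(y_0)\quad\mbox{for all}\ y_0\notin\mathcal S_m,
$$
and small states are steered asymptotically at least $\gamma$ times faster. The two questions are therefore about the numbers
$$
G(m,k)=\sup_\omega\gamma(\omega,\Omega)\ge1,\qquad
\Theta(m,k)=\sup_\omega\inf_{\omega'}\gamma(\omega,\omega')\le1 .
$$

By a {\it box} we mean a product of intervals, with the basis of products of sines (ties between eigenvalues are ordered arbitrarily). The results are as follows, where $c,C>0$ depend only on $\Omega$.
\begin{itemize}
\item[$(a)$] In every bounded domain, $c\sqrt k/m\le G(m,k)\le\sqrt{k/m}$. In particular, if $k\ge Cm^2$, some proper subset is strictly faster than $\Omega$ for every $y_0\notin\mathcal S_m$. This is impossible when $k=m$ (Theorems~\ref{upper} and \ref{general}).
\item[$(b)$] In a box, $c\sqrt{k/m}\le G(m,k)\le\sqrt{k/m}$ (Theorem~\ref{boxgain}).
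\item[$(c)$] In a box, $\Theta(m,k)\ge c$ if $k\ge Cm\log m$, whereas $\Theta(m,k)\to0$ as $k/(m\log m)\to0$ (Theorems~\ref{universal} and \ref{necessary}).
\end{itemize}
For example, if $\Omega=(0,1)$ and $k\ge3m+2$, switching off an explicit third of the interval shortens the optimal time of every state outside the target (Remark~\ref{example}). The regions in $(a)$ and $(c)$ are random checkerboards.

When the controls range over a ball of $L^2(\Omega)$, shrinking the region cannot shorten the optimal time. Optimal regions have accordingly been sought among sets of prescribed measure, as in \cite{GY}. Actuator profiles are optimized for energy criteria in \cite{PTZ} and \cite{TZ}. For rectangular constraints, \cite{LW} treats existence and \cite{WX} treats existence and the bang-bang property. We know of no earlier comparison of the kind in $(a)$--$(c)$.

The main step in $(c)$ is Lemma~\ref{key}, an $\ell^1$--$\ell^2$ inequality of Kashin's type \cite{Ka} for a bounded matrix with random column signs. The closest uniform estimates that we know, for random convolutions \cite{KMR} and randomized Hadamard transforms \cite{CN}, involve higher powers of the logarithm. Lemma~\ref{key} needs only the first power, which is optimal. Logarithmic obstructions to such inequalities are known for proportional sets of characters (see \cite{Ta}, \cite{GMPT}). Ours combines the argument of Szemer\'edi's cube lemma \cite{Sz} with a Riesz product. The use of bounded functions with large Fourier coefficients goes back to the coefficient problem (see \cite{Na}).

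\section{Studies of Problem $(\mathcal P)$ where $\Omega$ is an arbitrary bounded domain}

We shall use Talagrand's concentration inequality in the following form (see \cite[Chapter 4]{Le}).

\begin{Lemma}\label{conc}
Let $F:[-1,1]^d\to\R$ be convex and $K$-Lipschitz for the Euclidean norm, and let $\e$ be uniformly distributed on $\{-1,1\}^d$. Then
$$\mathbb P\big(|F(\e)-\E F(\e)|>tK\big)\le Ce^{-ct^2}\quad\mbox{for all}\ t>0,$$
with absolute constants $c,C>0$.
\end{Lemma}

Write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. Set
\begin{equation}\label{norm}
\|g\|_{(k)}=\sum_{j=1}^k|\langle g,\xi_j\rangle|\le\sqrt k\,\|P_kg\|,\qquad
h_\omega(\varphi)=\|\chi_\omega\varphi\|_{(k)}\quad(\varphi\in E_m).
\end{equation}
Note that $h_\Omega(\varphi)\le\sqrt m\,\|\varphi\|$, and that $h_\omega(\xi_1)>0$ for every region $\omega$.

\begin{Lemma}\label{compare}
Let $\theta\ge0$. Then $T_\omega(\theta y_0)\le T_{\omega'}(y_0)$ for all $y_0$ if and only if $h_\omega\ge\theta h_{\omega'}$ on $E_m$.
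\end{Lemma}

\begin{proof}
A state $y_0$ can be steered into $\mathcal S_m$ at time $T$ exactly when $P_my_0$ lies in the set $K_\omega(T)\subset E_m$ of all vectors
$$-\int_0^Te^{-t\Delta}P_m(\chi_\omega u(t))\,dt$$
with $u$ as in $(\mathcal P)$. This set is convex and compact, and its support function is
$$H_\omega(T,\varphi)=\int_0^Th_\omega(e^{-t\Delta}\varphi)\,dt,\qquad\varphi\in E_m.$$
Since $H_\omega$ is continuous and nondecreasing in $T$, we have $T_\omega(y_0)\le T$ if and only if $P_my_0\in K_\omega(T)$. So the first condition of the lemma means that $\theta K_{\omega'}(T)\subset K_\omega(T)$ for all $T$, that is, $\theta H_{\omega'}\le H_\omega$. This follows from $\theta h_{\omega'}\le h_\omega$ by integration. For the converse, divide by $T$ and let $T\to0$.
\end{proof}

\begin{Theorem}\label{upper}
We have $G(m,k)\le\sqrt{k/m}$. If $k=m$ and $\Omega\setminus\omega$ has positive measure, then $T_\omega(y_0)>T_\Omega(y_0)$ for some $y_0$.
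\end{Theorem}

\begin{proof}
For $\varphi=\xi_1+\cdots+\xi_m$ we have $h_\Omega(\varphi)=m$ and $h_\omega(\varphi)\le\sqrt k\,\|\chi_\omega\varphi\|\le\sqrt{km}$. The last inequality is strict when $\Omega\setminus\omega$ has positive measure, because $\varphi$ is real analytic and not identically zero. Apply Lemma~\ref{compare}.
\end{proof}

Given a grid of open cubes $Q$ and signs $\e_Q=\pm1$, the associated {\it checkerboard} is
\begin{equation}\label{board}
\omega=\Omega\cap\bigcup_{\e_Q=1}Q,\qquad f=\sum_Q\e_Q\chi_Q .
\end{equation}
Since $\chi_\omega=(1+f)/2$ almost everywhere in $\Omega$,
\begin{equation}\label{half}
2h_\omega(\varphi)\ge\|f\varphi\|_{(k)}-\sqrt m\,\|\varphi\|\quad\mbox{for all}\ \varphi\in E_m.
\end{equation}
Random signs will always be independent and uniformly distributed.

\begin{Theorem}\label{general}
Put $\Lambda=(\lambda_k/\lambda_m)^{n/2}$. There are $c,C>0$, depending only on $n$, such that if $\Lambda\ge Cm$, then some checkerboard satisfies
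\begin{equation}\label{genest}
h_\omega(\varphi)\ge c\sqrt\Lambda\,\|\varphi\|\quad\mbox{for all}\ \varphi\in E_m .
\end{equation}
Consequently, for all $k\ge m$,
$$G(m,k)\ge c_n\sqrt{\Lambda/m}\ge c_\Omega\sqrt k/m.$$
\end{Theorem}

\begin{proof}
Take a grid of side $\rho=D/\sqrt{\lambda_k}$, where $D=D(n)$ is fixed in Step 1. For a unit vector $\varphi\in E_m$, put $X=(\langle f\varphi,\xi_j\rangle)_{j\le k}\in\R^k$. There are three steps.

\step{Step 1. For all signs and all such $\varphi$, we have $|X|\ge1/2$.}

Extend $\varphi$ by zero. Then $\varphi\in H^1(\R^n)$ and $\|\nabla\varphi\|\le\sqrt{\lambda_m}$. If $\Pi$ denotes averaging over the cubes, Poincar\'e's inequality gives $\|\varphi-\Pi\varphi\|\le C\rho\sqrt{\lambda_m}$.

Choose a smooth function $0\le w\le1$, periodic with respect to the grid and vanishing near the faces, such that $|\nabla w|\le C/\rho$ and $(1-w)^2$ has mean at most $1/100$. Then
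$$\|(1-w)\varphi\|\le\tfrac1{10}+C\rho\sqrt{\lambda_m}.$$
Moreover $fw\varphi\in H_0^1(\Omega)$ and $\|\nabla(fw\varphi)\|\le C/\rho+\sqrt{\lambda_m}$. Therefore
$$
\|(I-P_k)(f\varphi)\|\le\frac1{10}+\frac CD+(CD+1)\sqrt{\lambda_m/\lambda_k}.
$$
This is at most $1/2$ if first $D$ and then $\Lambda$ are large. Since $\|f\varphi\|=1$, the claim follows.

\step{Step 2. For suitable signs, $X$ is close to a small cube for every $\varphi$.}

The Dirichlet heat kernel is dominated by the Gaussian kernel. At time $1/\lambda_m$ this gives $\varphi^2\le\sum_{i\le m}\xi_i^2\le C\lambda_m^{n/2}$. Hence $\int_Q\varphi^2\le b^2$ for all $Q$, where $b=C/\sqrt\Lambda$.

Take random signs. The variance $\sigma_j^2$ of $X_j=\sum_Q\e_Q\int_Q\varphi\xi_j$ satisfies $\sigma_j^2\le b^2$ by the Cauchy--Schwarz inequality, and $\sum_j\sigma_j^2=\E|X|^2\le1$. Let $t=100b$, and let $F_\varphi$ be the Euclidean distance from $X$ to $[-t,t]^k$. Then
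$$
\E F_\varphi^2\le t^{-2}\sum_j\E X_j^4\le3t^{-2}\sum_j\sigma_j^4\le3\cdot10^{-4}.
$$
As a function of $\e$, $F_\varphi$ is convex and $b$-Lipschitz. By Lemma~\ref{conc},
$$\mathbb P(F_\varphi>1/8)\le Ce^{-c\Lambda}.$$
The unit sphere of $E_m$ has a $1/8$-net with at most $17^m$ points, and $F_\varphi$ is $1$-Lipschitz in $\varphi$. So if $\Lambda\ge Cm$, there are signs for which $F_\varphi\le1/4$ on the whole sphere.

\step{Step 3. Conclusion.}

Let $X'$ be the point of $[-t,t]^k$ nearest to $X$. Then $|X'|\ge1/4$ and $|X'_j|\le\min\{t,|X_j|\}$. Hence
$$\tfrac1{16}\le|X'|^2\le t\,\|f\varphi\|_{(k)}.$$
With (\ref{half}) and $\Lambda\ge Cm$, this proves (\ref{genest}). Lemma~\ref{compare} then gives $G\ge c\sqrt{\Lambda/m}$. When $\Lambda<Cm$, the same bound with a smaller constant follows from $G\ge1$. Finally, comparison with cubes inside and outside $\Omega$ shows that $\lambda_j$ has order $j^{2/n}$, so $\Lambda$ has order $k/m$.
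\end{proof}

\begin{Remark}\label{rooms}
$(i)$ The proof does not use connectedness, and among bounded open sets the order $\sqrt{\Lambda/m}$ is optimal. Let $\Omega$ consist of $m$ disjoint unit cubes, and let $\psi$ be the normalized ground state of the first one. Choose the basis so that $\psi=m^{-1/2}(\xi_1+\cdots+\xi_m)$ and each $\xi_j$ with $j>m$ is supported in one cube. Then $h_\Omega(\psi)=\sqrt m$ and $h_\omega(\psi)\le\sqrt m+C_n\sqrt\Lambda$ for every $\omega$. Thus $G\le1+C_n\sqrt{\Lambda/m}$.

$(ii)$ The inequality $\gamma(\omega,\Omega)>1$ persists when a set of sufficiently small measure is added to $\omega$. If $\lambda_1,\dots,\lambda_m$ are simple, we may therefore add a small ball to the checkerboard as in \cite[Section 4]{WX}. By \cite[Section 3]{WX}, the faster region then has the bang-bang property as well.
\end{Remark}

\section{Studies of Problem $(\mathcal P)$ where $\Omega$ is a box}

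From now on $\Omega$ is a box, and constants may depend on it. Rescaling the coordinates does not change the numbers $\langle\chi_\omega\xi_i,\xi_j\rangle$. To estimate $h_\omega$ we may thus take
$$\Omega=(0,1)^n,\qquad \xi_p(x)=\prod_{\nu=1}^n\sqrt2\sin(\pi p_\nu x_\nu),\qquad p\in\mathbb N^n,$$
while keeping the original ordering. The set $I_j$ of the first $j$ multi-indices satisfies
\begin{equation}\label{index}
\mathbb N^n\cap[1,c_*j^{1/n}]^n\subset I_j\subset[1,C_*j^{1/n}]^n
\end{equation}
for some $c_*,C_*>0$. Hence, for $g\in H_0^1(\Omega)$,
\begin{equation}\label{bern}
\|\nabla P_jg\|\le Cj^{1/n}\|g\|,\qquad\|(I-P_j)g\|\le Cj^{-1/n}\|\nabla g\|.
\end{equation}

\begin{Theorem}\label{boxgain}
In a box, $G(m,k)\ge c\sqrt{k/m}$ for all $k\ge m$.
\end{Theorem}

\begin{proof}
Since $G\ge1$, we may assume that $k/m$ is large. Let $N=\lfloor C_*m^{1/n}\rfloor+1$, and let $L$ be the largest integer with $(2L+1)N\le c_*k^{1/n}$. Then $L\ge c(k/m)^{1/n}$.

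By Khinchin's inequality, there are signs for which $R(x)=\sum_{l=1}^L\e_l\cos\pi lx$ satisfies $\int_0^1|R|\ge c\sqrt L$. Let $g$ be the characteristic function of $\{R>0\}\subset\R$, and put $g_l=\int_0^1g(x)\cos\pi lx\,dx$. As $R$ has mean zero,
$$\sum_{|l|\le L}|g_l|\ge\int_0^1gR=\frac12\int_0^1|R|\ge c\sqrt L.$$
Define $\omega$ by $\chi_\omega(x)=\prod_\nu g(2Nx_\nu)$. In one variable,
$$g(2Nx)\sin\pi px=\sum_{l\in\Z}g_l\sin\pi(p+2Nl)x,$$
and the integers $|p+2Nl|$, for $1\le p<N$ and $l\in\Z$, are nonzero and distinct. So the expansions of the functions $\chi_\omega\xi_p$, $p\in I_m$, involve disjoint sets of modes. By (\ref{index}), the modes with all $|l_\nu|\le L$ belong to $I_k$. It follows that
\begin{equation}\label{alias}
h_\omega\ge\Big(\sum_{|l|\le L}|g_l|\Big)^nh_\Omega\quad\mbox{on}\ E_m .
\end{equation}
Lemma~\ref{compare} finishes the proof.
\end{proof}

\begin{Remark}\label{example}
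Let $\Omega=(0,1)$ and $k\ge3m+2$. The argument for (\ref{alias}) applies with $N=m+1$, $L=1$ and $g$ the characteristic function of $\{\cos\pi x>-1/2\}$. Thus the set
$$\omega=\{x\in(0,1)\mid\cos(2\pi(m+1)x)>-1/2\},$$
which has measure $2/3$, satisfies $\gamma(\omega,\Omega)\ge2/3+\sqrt3/\pi>1.21$.
\end{Remark}

Every region satisfies $h_{\omega'}(\varphi)\le\sqrt k\,\|\varphi\|$. We now look for one region that attains this order for all $\varphi$.

\begin{Lemma}\label{key}
Let $A\ge1$, $0<c_0\le1$ and $N\ge2$. Let $U$ be a real $k\times NL$ matrix such that
\begin{equation}\label{matrix}
\|U\|_{\ell^2\to\ell^2}\le1,\qquad|U_{jq}|\le A/\sqrt k,\qquad\sum_{j}U_{jq}^2\ge c_0
\end{equation}
for all entries and all columns. Split the column indices into blocks $B_1,\dots,B_N$ of size $L$. For random signs $\e_q$ and $a\in\R^N$, put
$$X_j(a)=\sqrt{k/L}\,\sum_{l=1}^Na_l\sum_{q\in B_l}\e_qU_{jq}.$$
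There are $c_1,C_1>0$, depending only on $A$ and $c_0$, such that if $L\ge C_1\log N$, then with probability at least $1/2$,
$$\frac1k\sum_{j=1}^k|X_j(a)|\ge c_1|a|\quad\mbox{for all}\ a\in\R^N.$$
\end{Lemma}

\begin{proof}
Products and functions of vectors in $\mathbb C^k$ are taken coordinatewise. Write $[v]=k^{-1}\sum_jv_j$ and $\|v\|_*=[\,|v|^2]^{1/2}$, and write $X(a)=\sum_la_lZ_l$. The bound $\|U\|\le1$ has three consequences:
\begin{itemize}
\item[$(i)$] $\|X(a)\|_*\le|a|$ for all $\e\in[-1,1]^{NL}$;
\item[$(ii)$] the linear map $\e\mapsto X(a)$ has norm at most $|a|_\infty/\sqrt L$ from $|\cdot|$ to $\|\cdot\|_*$;
\item[$(iii)$] $\E\sum_l|[vZ_l]|^2=|U^Tv|^2/(kL)\le\|v\|_*^2/L$ for each fixed $v\in\mathbb C^k$.
\end{itemize}
The variances $\sigma_j(a)^2=\E X_j(a)^2$ satisfy
\begin{equation}\label{var}
\sigma_j(a)\le A|a|,\qquad[\sigma(a)^2]\ge c_0|a|^2 .
\end{equation}

\step{Step 1. Reduction to an exponential average.}

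Let $|a|\le1/A$. The number $\kappa_j(a)=\E e^{\ii X_j(a)}$ is a product of cosines. The squares of their arguments add up to $\sigma_j(a)^2\le1$. Since $e^{-t^2}\le\cos t\le e^{-t^2/2}$ for $|t|\le1$,
\begin{equation}\label{kappa}
e^{-\sigma_j(a)^2}\le\kappa_j(a)\le e^{-\sigma_j(a)^2/2}.
\end{equation}
Define $W(a)=e^{\ii X(a)}/\kappa(a)$. Its coordinates have expectation $1$ and modulus at most $e$. If $a$ and $a'$ have disjoint supports, then $W(a+a')=W(a)W(a')$. Also $|W_j(a)-1|\le e(|X_j(a)|+\sigma_j(a))$, so
\begin{equation}\label{W1}
\|W(a)-1\|_*\le C|a|\quad\mbox{for all}\ \e\in[-1,1]^{NL}.
\end{equation}

Put $\eta=c_0/(100A^2)$, and let $\mathcal A$ be the set of $a\in(\eta/N)\Z^N$ with $|a|\le1/A$. We shall prove that, with probability at least $1/2$,
\begin{equation}\label{claim}
\big|[W(a)]-1\big|\le C\sqrt{\log N/L}\quad\mbox{for all}\ a\in\mathcal A .
\end{equation}
This implies the lemma. Indeed, take $C_1$ so large that the right side is at most $c_0/(16A^2)$. For $a\in\mathcal A$ with $|a|\ge1/(2A)$, (\ref{var}) and (\ref{kappa}) give
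$$
e\,[\,|X(a)|\,]\ge\Big[\frac{1-\cos X(a)}{\kappa(a)}\Big]
=[1/\kappa(a)]-{\rm Re}\,[W(a)]\ge\frac{c_0}{8A^2}-\frac{c_0}{16A^2}.
$$
Thus $[\,|X(a)|\,]\ge2\eta$. Rounding coordinates towards zero moves any vector $a'$ of norm $1/A$ by at most $\eta$, to such an $a$. By $(i)$, $[\,|X(a')|\,]\ge\eta$, and homogeneity gives the lemma.

\step{Step 2. A decomposition of the left side of (\ref{claim}).}

Rank the coordinates of $a\in\mathcal A$ by decreasing modulus. For $0\le s\le\log_2N$, let $a^s$ be the part of $a$ with ranks in $[2^s,2^{s+1})$. The sums $a^{<s}$, $a^{\le s}$ and $a^{>s}$ are defined accordingly. Put $\beta_s=|a^s|_\infty$ and $r_s=2^{s/2}\beta_s$. Then
\begin{equation}\label{levels}
|a^s|\le r_s,\qquad|a^{>s}|_\infty\le\beta_s,\qquad\sum_sr_s^2\le2,\qquad\sum_sr_s\le C\sqrt{\log N}.
\end{equation}
The third inequality holds because the coordinates with ranks in $(2^{s-1},2^s]$ have modulus at least $\beta_s$. The fourth follows from the third. As $a$ runs over $\mathcal A$, the pair $(a^{<s},a^s)$ takes at most $\exp(C2^s\log N)$ values.

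Put $W_{-1}=1$, $W_s=W(a^{\le s})$, $Y_s=X(a^s)$, and
$$R_s=W(a^s)-1-\ii Y_s,\qquad d_s=W_s-W_{s-1}=W_{s-1}(\ii Y_s+R_s).$$
By (\ref{W1}), $\|d_s\|_*\le Cr_s$. Sum the $[d_s]$, and substitute $W_{s-1}=1+\sum_{s'<s}d_{s'}$ in the terms $[W_{s-1}Y_s]$. This gives
\begin{equation}\label{identity}
[W(a)]-1=\ii[X(a)]+\ii\sum_s[d_sX(a^{>s})]+\sum_s[W_{s-1}R_s].
\end{equation}

\step{Step 3. Estimates for a fixed $s$ and a fixed pair $(a^{<s},a^s)$.}

Let $t_s=\tau\sqrt{2^s\log N}$, where the constant $\tau\ge1$ is chosen in Step 4.

First condition on the signs in the blocks indexed by the support of $a^{\le s}$. This fixes $d_s$. Let
$$F=\sup\big\{|[d_sX(b)]|\ \big|\ |b|\le1,\ |b|_\infty\le\beta_s,\ b=0\ \mbox{on the support of}\ a^{\le s}\big\}.$$
This is a convex function of the remaining signs. By $(ii)$ its Lipschitz constant is at most $Cr_s\beta_s/\sqrt L$. By $(iii)$ its expectation is at most $Cr_s/\sqrt L$. So by Lemma~\ref{conc}, outside an event of probability $Ce^{-ct_s^2}$,
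\begin{equation}\label{linear}
|[d_sX(a^{>s})]|\le F\le C\,\frac{r_s+\tau r_s^2\sqrt{\log N}}{\sqrt L}.
\end{equation}
This holds simultaneously for all possible tails $a^{>s}$.

Next condition only on the signs in the blocks indexed by the support of $a^{<s}$. This fixes $W_{s-1}$. The function $\Phi=[W_{s-1}R_s]$ of the remaining signs has expectation zero. It equals $k^{-1}\sum_jg_j(Y_{s,j})$, where
$$g_j(t)=W_{s-1,j}\big(e^{\ii t}/\kappa_j(a^s)-1-\ii t\big).$$
We have $|g_j''|\le e^2<8$ and $|g_j'(Y_{s,j})|\le e|W_j(a^s)-1|$. Put $\Psi=4\|Y_s\|_*^2$. Then the three functions $\Psi$, ${\rm Re}\,\Phi+\Psi$ and ${\rm Im}\,\Phi+\Psi$ are convex. By $(i)$, $(ii)$ and (\ref{W1}), their Lipschitz constants on the cube are at most $Cr_s\beta_s/\sqrt L$. Apply Lemma~\ref{conc} to each of them. Outside an event of probability $Ce^{-ct_s^2}$, we get
\begin{equation}\label{quadratic}
|[W_{s-1}R_s]|\le C\tau r_s^2\sqrt{\log N/L}.
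\end{equation}

\step{Step 4. Proof of (\ref{claim}).}

The exceptional events of Step 3, over all $s$ and all pairs, have total probability at most
$$C\sum_{s\ge0}\exp\big((C-c\tau^2)2^s\log N\big).$$
Fix $\tau$ so that this is at most $1/4$. By $(iii)$ with $v=1$ and Markov's inequality, $\sum_l[Z_l]^2\le4/L$ with probability at least $3/4$. In that case $|[X(a)]|\le2/\sqrt L$ for all $a\in\mathcal A$. Insert this bound, (\ref{linear}) and (\ref{quadratic}) in (\ref{identity}), and sum with the help of (\ref{levels}). This proves (\ref{claim}).
\end{proof}

The matrix to which we apply the lemma is the following. Let $M$ be an integer with $\frac12c_*k^{1/n}\le M\le c_*k^{1/n}$. Divide $(0,1)^n$ into $M^n$ equal cubes $Q_q$, labelled by their centers $q$, and put
\begin{equation}\label{U}
U_{jq}=M^{n/2}\int_{Q_q}\xi_j,\qquad j\le k.
\end{equation}
Then (\ref{matrix}) holds, with $A$ and $c_0$ depending only on the box. The first bound is Bessel's inequality, and the second follows from $|\xi_j|\le2^{n/2}$. For the third, keep only the rows with $p\in[1,M]^n$, which lie in $I_k$. Each $q_\nu$ is an odd multiple of $1/(2M)$, so $\sum_{p=1}^M\sin^2(\pi pq_\nu)=(M+1)/2$. Hence
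$$
\sum_jU_{jq}^2\ge\prod_{\nu=1}^n\frac2M\sum_{p=1}^M\sin^2(\pi pq_\nu)\Big(\frac{\sin(\pi p/2M)}{\pi p/2M}\Big)^2\ge\Big(\frac4{\pi^2}\Big)^n .
$$

\begin{Theorem}\label{universal}
Let $\Omega$ be a box. There are $c,C>0$ such that, if $k\ge Cm\log m$, a random checkerboard with a suitable mesh of order $k^{-1/n}$ satisfies, with probability at least $1/2$,
\begin{equation}\label{ball}
h_\omega(\varphi)\ge c\sqrt k\,\|\varphi\|\quad\mbox{for all}\ \varphi\in E_m .
\end{equation}
For such an $\omega$, we have $T_\omega(cy_0)\le T_{\omega'}(y_0)$ for every region $\omega'$ and every $y_0$. In particular, $\Theta(m,k)\ge c$.
\end{Theorem}

\begin{proof}
Let $M_0=\lceil Dm^{1/n}\rceil$, where $D\ge1$ is a constant fixed below. Let $M$ be the largest multiple of $M_0$ not exceeding $c_*k^{1/n}$. If $C$ is large in terms of $D$, then $M$ is admissible in (\ref{U}).

The $N=M_0^n$ coarse cubes of side $1/M_0$ group the cubes $Q_q$ into blocks of size $L=(M/M_0)^n$. We have $L\ge cD^{-n}k/m$ and $N\le(2D)^nm$. So $L\ge C_1\log N$, again if $C$ is large in terms of $D$.

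If $\psi$ equals $\sqrt N\,a_l$ on the $l$-th coarse cube, then $\|\psi\|=|a|$ and $\langle f\psi,\xi_j\rangle=X_j(a)/\sqrt k$. By Lemma~\ref{key}, with probability at least $1/2$, all such $\psi$ satisfy
$$\|f\psi\|_{(k)}\ge c_1\sqrt k\,\|\psi\|,$$
and $c_1$ does not depend on $D$.

Given a unit vector $\varphi\in E_m$, let $\psi$ be its average over the coarse cubes. Poincar\'e's inequality and (\ref{bern}) give $\|\varphi-\psi\|\le C'/D$. Fix $D$ so large that, by (\ref{norm}), $\|f\varphi\|_{(k)}\ge c_1\sqrt k/2$. Since $k/m$ is large, (\ref{half}) yields (\ref{ball}). Thus $h_\omega\ge ch_{\omega'}$ for every $\omega'$, and Lemma~\ref{compare} applies.
\end{proof}

\section{Further studies on the condition $k\ge Cm\log m$}

This section shows that the order $m\log m$ in Theorem~\ref{universal} cannot be lowered, however the region is designed. We first check that a single slowly varying $\varphi$ always has a good region of its own.

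\begin{Lemma}\label{single}
Let $\Omega$ be a box. There is $c_2>0$ such that, if $k$ is large and $\varphi\in E_m$ satisfies $\|\nabla\varphi\|\le c_2k^{1/n}\|\varphi\|$, then $h_{\omega'}(\varphi)\ge c_2\sqrt k\,\|\varphi\|$ for some region $\omega'$.
\end{Lemma}

\begin{proof}
Assume $\|\varphi\|=1$. Use (\ref{U}) with $M=\lfloor c_*k^{1/n}\rfloor$ and blocks of size $L=1$. Let $\psi=\sum_qa_qM^{n/2}\chi_{Q_q}$ be the average of $\varphi$ over the cubes, so that $\|\varphi-\psi\|\le Cc_2$. Khinchin's inequality and (\ref{var}), which holds for every $L$, give
$$
\E\|f\psi\|_{(k)}\ge c\sqrt k\,[\sigma(a)]\ge c\sqrt k\,\frac{[\sigma(a)^2]}{A|a|}\ge c'\sqrt k\,\|\psi\|.
$$
If $c_2$ is small, some choice of signs therefore gives $\|f\varphi\|_{(k)}\ge2c_2\sqrt k$. One of the sets $\{f=1\}$ and $\{f=-1\}$ is then the required region.
\end{proof}

\begin{Theorem}\label{necessary}
Let $\Omega$ be a box. For every $\theta>0$ there is $\eta>0$ with the following property. If $m\le k\le\eta\,m\log m$, then for every region $\omega$ there are a region $\omega'$ and a state $y_0$ such that
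$$T_\omega(\theta y_0)>T_{\omega'}(y_0).$$
In particular, $\Theta(m,k)\le\theta$.
\end{Theorem}

\begin{proof}
Fix a small $\delta\in(0,1)$. Constants $C$ do not depend on $\delta$, while constants $C_\delta$ may. The hypothesis forces $m\ge e^{1/\eta}$, so $m$ is as large as we wish when $\eta$ is small.

\step{Step 1. The region $\omega$ looks nearly the same in many cells.}

By Bertrand's postulate there is an odd prime $N$ with $\delta m^{1/n}\le N\le2\delta m^{1/n}$. Let $Q=(0,2/N)^n$, and let $\tau_z$ be translation by $2z/N$. The cells $\tau_zQ$, for $z\in\Gamma=\{0,\dots,(N-3)/2\}^n$, are disjoint and lie in $\Omega$. We regard $\Gamma$ as a subset of $\Z_N^n$, where its density is at least $3^{-n}$. Choose $\psi\in C_c^\infty(Q)$ with $\|\psi\|=1$ and $\|\nabla\psi\|\le CN$.

Divide each cell into $J^n$ equal cubes, where $J=\lceil k^{1/n}/(\delta N)\rceil$. Then $J^n\le C_\delta k/m$, and these cubes have side at most $2\delta k^{-1/n}$. Let $\Pi$ denote averaging over them. Poincar\'e's inequality, (\ref{bern}) and duality give
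\begin{equation}\label{dual}
\|P_k(v-\Pi v)\|\le C\delta\|v\|
\end{equation}
for every $v$ supported in the union of the cells.

The functions $g_z=\tau_z^{-1}\Pi(\chi_\omega\tau_z\psi)$, $z\in\Gamma$, lie in the unit ball of a fixed $J^n$-dimensional subspace of $L^2(Q)$. This ball has a $\delta$-net with at most $(3/\delta)^{J^n}$ points. So there are $g\in L^2(Q)$ with $\|g\|\le1$ and a set $\Gamma_0\subset\Gamma$ such that
$$\|g_z-g\|\le\delta\quad\mbox{for all}\ z\in\Gamma_0,$$
and the density $\mu_0$ of $\Gamma_0$ in $\Z_N^n$ satisfies
\begin{equation}\label{density}
\mu_0\ge\exp(-C_\delta k/m)\ge m^{-C_\delta\eta}.
\end{equation}

\step{Step 2. The set $\Gamma_0$ contains a combinatorial cube.}

Fix $d$ with $(31/32)^d\le\delta$. Since $N^n\ge\delta^nm$, (\ref{density}) shows that for $\eta$ small in terms of $\delta$,
\begin{equation}\label{enough}
(\mu_0/2)^{2^d}\ge5^dN^{-n}.
\end{equation}
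We construct $z_1,\dots,z_d\in\Z_N^n$ such that the sets $\Gamma_l=\Gamma_{l-1}\cap(\Gamma_{l-1}-z_l)$ have densities $\mu_l\ge2(\mu_0/2)^{2^l}$.

At stage $l$, forbid every $z$ for which $z$ or $2z$ equals $\sum_{i<l}e_iz_i$ with integers $|e_i|\le2$. As $N$ is odd, at most $2\cdot5^d$ elements are forbidden. The density of $\Gamma_{l-1}\cap(\Gamma_{l-1}-z)$ has mean $\mu_{l-1}^2$ over $z\in\Z_N^n$. By (\ref{enough}), the forbidden elements contribute at most $2\cdot5^dN^{-n}\le\mu_{l-1}^2/2$ to this mean. So some allowed $z_l$ gives $\mu_l\ge\mu_{l-1}^2/2$, as required.

By construction,
\begin{equation}\label{free}
\sum_{l=1}^de_lz_l\ne0\quad\mbox{for all nonzero}\ e\in\{-2,\dots,2\}^d .
\end{equation}
Take $z_0\in\Gamma_d$. Then $H=\{z_0+\sum_le_lz_l\mid e\in\{0,1\}^d\}$ consists of $2^d$ distinct points of $\Gamma_0$.

\step{Step 3. A function on which $h_\omega$ is small.}

Put
$$\varphi_0=2^{-d/2}\sum_{z\in H}\tau_z\psi,\qquad\varphi=P_m\varphi_0,\qquad v=2^{-d/2}\sum_{z\in H}\tau_zg.$$
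Then $\|\varphi_0\|=1$ and $\|\nabla\varphi\|\le\|\nabla\varphi_0\|\le C\delta m^{1/n}$. By (\ref{bern}), $\|\varphi-\varphi_0\|\le C\delta$. Since the cells are disjoint, $\|\Pi(\chi_\omega\varphi_0)-v\|\le\delta$. Together with (\ref{norm}) and (\ref{dual}), these bounds give
\begin{equation}\label{reduce}
h_\omega(\varphi)\le\|v\|_{(k)}+C\delta\sqrt k .
\end{equation}

For $p\in\Z^n$, write $\hat v(p)=\int v(x)e^{-\ii\pi p\cdot x}dx$. The structure of $H$ gives
$$|\hat v(p)|=|\hat g(p)|\,R(p),\qquad R(p)=\prod_{l=1}^d\Big(1+\cos\frac{2\pi p\cdot z_l}N\Big)^{1/2},$$
and $R(p)$ depends only on $p$ modulo $N$. Within one residue class, the exponentials $e^{\ii\pi p\cdot x}$ are orthogonal on $Q$. So the sum of $|\hat g(p)|^2$ over the class is at most $(2/N)^n$. The class has at most $Ck/N^n$ elements with $|p|_\infty\le C_*k^{1/n}$. Expanding the sines into exponentials and applying the Cauchy--Schwarz inequality in each class, we obtain
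\begin{equation}\label{riesz}
\|v\|_{(k)}\le C\sum_{|p|_\infty\le C_*k^{1/n}}|\hat v(p)|\le C\sqrt k\;N^{-n}\sum_{p\in\Z_N^n}R(p).
\end{equation}
For $|s|\le1$, Taylor's formula gives
$$\sqrt{1+s}\le1+\frac s2-\frac{s^2}8+\frac{s^3}{16}\le1+\frac s2-\frac{s^2}{16}.$$
Hence
$$\sqrt{1+\cos t}\le\frac{31}{32}+\frac12\cos t-\frac1{32}\cos2t.$$
Multiply these bounds over $l$ and average over $p\in\Z_N^n$. By (\ref{free}), only the product of the constant terms survives. So the mean of $R$ is at most $(31/32)^d\le\delta$. Now (\ref{reduce}) and (\ref{riesz}) yield $h_\omega(\varphi)\le C\delta\sqrt k$.

\step{Step 4. Conclusion.}

If $\delta$ is small, then $\|\varphi\|\ge1/2$ and $\|\nabla\varphi\|\le c_2k^{1/n}\|\varphi\|$. Lemma~\ref{single} provides a region $\omega'$ with $h_{\omega'}(\varphi)\ge c_2\sqrt k/2$. Choose $\delta$ so that also $2C\delta<c_2\theta$. Then $h_\omega(\varphi)<\theta h_{\omega'}(\varphi)$, and Lemma~\ref{compare} gives the state $y_0$.
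\end{proof}

\begin{Remark}
Two questions remain open.

$(i)$ Does $G(m,k)$ have order $\sqrt{k/m}$ in every smooth domain? Section 2 leaves a gap of a factor $\sqrt m$. Remark~\ref{rooms} shows that a proof must use information on the eigenfunctions beyond what holds in all bounded open sets.

$(ii)$ In a box, what is the least $k$ with $G(m,k)>1$? We have shown that it has order $m$. On an interval it lies between $m+1$ and $3m+2$.
\end{Remark}

\end{document}
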